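# Second order efficient estimates for nonparametric regression on weak Hölder vicinities

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function is estimated at an interior point, with absolute error loss, over the weak Hölder vicinities of Galtchouk and Pergamenshchikov. The smoothness $\beta=1+\alpha\in(1,2)$, the vicinity and the noise variance are known. For Gaussian noise and a fixed radius $\delta>0$ we find the second term of the minimax risk over all estimates, with its exact constant. It has order $n^{-\alpha/(2\beta+1)}$. The indicator kernel misses this term, and a trapezoidal kernel with a narrow central spike attains it. For radii $\delta_n\in[0,1]$ we find the order of the second term, and prove that affine estimates can be second order efficient if and only if $\delta_n^3n^{\alpha/(2\beta+1)}\to\infty$. Under this condition the exact expansion extends to an unknown noise law from a moment class containing the Gaussian law.

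**Key words:** second order efficiency, kernel estimates, local minimax risk, nonparametric regression, weak Hölder condition.

**AMS Subject Classification:** primary 62G08; secondary 62G20, 62C20.

## 1 Introduction

Minimax estimation of a function at a point is well understood within the class of affine estimates [see Sacks and Ylvisaker (1978), Ibragimov and Hasminskii (1984), Donoho and Liu (1991), Donoho (1994)]. On a convex class, under Gaussian noise, the affine minimax risk equals that of a hardest one-dimensional subfamily. For arbitrary estimates this method determines the risk only up to a constant factor; recent bounds of this kind are given by Young (2026). Sacks and Strawderman (1982) showed that nonlinear estimates can indeed do better.

Galtchouk and Pergamenshchikov (2006) obtained an exact constant by replacing the Hölder ball with a vicinity. It is defined by a bound $L$ on the derivative and a weak Hölder condition with constant $\delta$. They proved that the indicator kernel estimate is efficient as $n\to\infty$ and then $\delta\to0$, with constant $\mathbf E|\eta|$, where $\eta\sim\mathcal N(0,\sigma^2/2)$. Their approach was carried over to heteroscedastic regression by Brua (2007), to autoregression by Arkoun and Pergamenchtchikov (2008), and to discretely observed diffusions in Galtchouk and Pergamenshchikov (2014). These results concern the leading term.

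We ask by how much the indicator kernel estimate can be improved, keeping the model, the vicinity and the loss of [8]. For Gaussian noise and fixed $0<\delta\le1$ we prove that the normalized minimax risk is
$$
\mathbf E\Big|\eta+\frac\delta2\Big|-\frac{\sigma^2\phi(b)}{2L}\Big(\frac A{12}+\frac{b^3}{3A^2}\Big)n^{-\alpha/(2\beta+1)}(1+o(1)). \tag{1.1}
$$
Here $b=\delta/(\sqrt2\sigma)$, $A=2\phi(b)/(2\Phi(b)-1)$, and $\phi,\Phi$ are the standard normal density and distribution function. The indicator kernel gives only the first term. The summand $A/12$ is gained by sloping its two edges, and $b^3/(3A^2)$ by adding a spike at its centre. The new kernel depends on $\delta$, $L$ and $\sigma$.

The coefficient in (1.1) tends to infinity as $\delta\to0$, which is the limit taken in [8]. We therefore let $\delta$ depend on $n$. Formula (1.1) remains true as long as $\delta\gg n^{-\alpha/(6\beta+3)}$. At and below this threshold the second term has order $n^{-2\alpha/(6\beta+3)}$, and no affine estimate attains it. In that range we find the exact constant for affine estimates, but only the order for the unrestricted risk.

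Second order minimax theory goes back to Levit (1980) and Bickel (1981). For a normal mean in $[-m,m]$ they found the quadratic risk $1-\pi^2m^{-2}+o(m^{-2})$, whereas linear estimates give only $1-m^{-2}+o(m^{-2})$. Golubev and Levit (1996) and Dalalyan, Golubev and Tsybakov (2006) treated problems whose second term is of Pinsker type. We know of no earlier second order result for weak Hölder vicinities.

The hard part of (1.1) is the lower bound. The hardest pair of functions $\pm f_*$ for linear estimates does not give it, because the data carry much information about the sign and a nonlinear estimate can use this. We hide the sign by adding a plateau of large random height, slightly wider than the window. The plateau is a variant of the parametric family of [8]. Its slopes lie outside the support of $f_*$, so the sum stays in the vicinity. Under the resulting prior a linear estimate is Bayes up to a term smaller than the second one.

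Section 2 describes the problem and rescales it. Lower bounds are proved in section 3 and upper bounds in section 4, where Corollary 4.3 collects the conclusions. Section 5 treats an unknown noise law. Two lemmas are proved in the Appendix.

## 2 Statement of the problem

The observations are
$$
y_k=S(x_k)+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n, \tag{2.1}
$$
with independent $\xi_k\sim\mathcal N(0,\sigma^2)$. Fix $z_0\in(0,1)$, $L>0$ and $\beta=1+\alpha$ with $0<\alpha<1$. Put $h=n^{-1/(2\beta+1)}$ and $\varphi_n=h^{-\beta}$. As in [8], the vicinity $\mathcal U_{\delta,L}(S_0)$ consists of the functions $S_0+D$ with $D\in C^1$ and
$$
\sup_x|D'(x)|\le L,\qquad \Big|\int_{-1}^1(D(z_0+hu)-D(z_0))\,du\Big|\le\delta/\varphi_n .
$$
The local risk and the minimax risk are
$$
\mathcal R_{\delta,n}(\tilde S)=\sup_{S\in\mathcal U_{\delta,L}(S_0)}\varphi_n\mathbf E_S|\tilde S-S(z_0)|,\qquad \mathcal R_{\delta,n}=\inf_{\tilde S}\mathcal R_{\delta,n}(\tilde S).
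$$
We allow $\delta=\delta_n\in[0,1]$. The infimum is over all estimates. Subtracting $S_0$ shows that it does not depend on the centre, so we take $S_0=0$ (see also Remark 4.1).

**Rescaling.** Put $N=nh=\varphi_n^2$, $u_k=(x_k-z_0)/h$ and
$$
f(u)=\frac{\sqrt2\varphi_n}{\sigma}S(z_0+hu),\quad Y_k=\frac{\sqrt2\varphi_n}{\sigma}y_k,\quad b=\frac{\delta}{\sqrt2\sigma},\quad \Lambda=\frac{\sqrt2L}{\sigma}h^{-\alpha},\quad \nu=\Lambda^{-1/3}.
$$
Write $\langle f,g\rangle_n=N^{-1}\sum_kf(u_k)g(u_k)$, with norm $\|\cdot\|_n$. Then $\langle g,Y\rangle_n\sim\mathcal N(\langle g,f\rangle_n,2\|g\|_n^2)$. With $\bar f=\frac12\int_{-1}^1f$, let
$$
\mathcal F=\{f:\ f\text{ is }\Lambda\text{-Lipschitz},\ |f(0)-\bar f|\le b\},\qquad \mathcal E_n(\tilde\theta)=\sup_{f\in\mathcal F}\mathbf E_f|\tilde\theta-f(0)|,
$$
and let $\mathcal E_n=\inf_{\tilde\theta}\mathcal E_n(\tilde\theta)$. For $\tilde\theta=\sqrt2\varphi_n\tilde S/\sigma$ we have
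$$
\mathcal R_{\delta,n}(\tilde S)=\frac{\sigma}{\sqrt2}\,\mathcal E_n(\tilde\theta). \tag{2.2}
$$
Dropping the condition $f\in C^1$ changes nothing here. Indeed, mollify $f\in\mathcal F$, restore the value of $f(0)-\bar f$ by adding a small multiple of a fixed smooth bump, and multiply by a factor slightly less than one. This gives $C^1$ members of $\mathcal F$ converging to $f$ pointwise. The risk is lower semicontinuous under this convergence by Fatou's lemma.

Since $2\beta>4\alpha$, we have $N\ge\Lambda^4$ for large $n$. If $F$ vanishes outside $[-2,2]$ and has total variation $O(\Lambda)$, it follows that
$$
N^{-1}\sum_kF(u_k)=\int F+O(\Lambda^{-3}). \tag{2.3}
$$
Every passage between sums and integrals below uses (2.3).

**Notation.** The letters $Z,Z_1,Z_2$ denote standard normal variables. Let $\rho(x)=\mathbf E|x+Z|$, so that
$$
\rho'=2\Phi-1,\qquad \rho''=2\phi,\qquad \rho(x)=x\rho'(x)+\rho''(x).
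$$
The function $A(x)=\rho''(x)/\rho'(x)$ is a decreasing bijection of $(0,\infty)$, and $xA(x)\to1$ as $x\to0$. For $b>0$ put
$$
A=A(b),\qquad \Gamma(b)=\phi(b)\Big(\frac A{12}+\frac{b^3}{3A^2}\Big),\qquad \lambda=A\nu .
$$
Since $b$ is bounded, $A\asymp\Gamma(b)\asymp1/b$, and $A$ is bounded away from zero. We distinguish two regimes:

**(C1)** $b/\nu\to\infty$. Equivalently, $\delta^3n^{\alpha/(2\beta+1)}\to\infty$, or $\lambda\to0$.

**(C2)** $b/\nu\to\tau\in[0,\infty)$.

A fixed $\delta>0$ satisfies (C1). Under (C2), let $q>0$ solve $q(\tau+q^2/24)=1$, and put
$$
H(\tau)=q^{-2}-q/6=\min_{z\ge0}\{(\tau+z^2/24)^2-z/6\}<\tau^2 . \tag{2.4}
$$

For a probability density $K$ let $\hat\theta_K=\sum_kK(u_k)Y_k/\sum_kK(u_k)$. We use the kernels
$$
Q_0=\tfrac12\mathbf 1_{[-1,1]},\qquad Q_r(u)=\tfrac12\min\{1,(1+r-|u|)_+/(2r)\},\quad 0<r<1 .
$$
The estimate of [8] is $\hat\theta_{Q_0}$, and (2.3) gives $\mathcal E_n(\hat\theta_{Q_0})=\rho(b)+O(\Lambda^{-3})$.

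**Definition.** A sequence $\tilde\theta_n$ is *second order efficient* if $\mathcal E_n(\tilde\theta_n)-\mathcal E_n=o(\rho(b)-\mathcal E_n)$.

## 3 Lower bound

**Theorem 3.1.** *There is a constant $C$ such that, for all large $n$:*

*(i) under (C1), $\ \mathcal E_n\ge\rho(b)-\Gamma(b)\Lambda^{-1}(1+C\lambda)$;*

*(ii) for every $\delta\in[0,1]$, $\ \mathcal E_n\ge\rho(0)-C\nu^2$.*

**Proof.** For $a>0$ and real $s$ with $a+|s|<\Lambda$ put
$$
f_{a,s}(u)=2aQ_{a/(2\Lambda)}(u)+\operatorname{sign}(s)(|s|-\Lambda|u|)_+ .
$$
This function is $\Lambda$-Lipschitz and $f_{a,s}(0)=a+s$. Integration gives
$$
f_{a,s}(0)-\bar f_{a,s}=s+\frac{a^2}{8\Lambda}-\frac{s|s|}{2\Lambda},\qquad
\int f_{a,s}^2=2a^2-\frac{a^3}{3\Lambda}+\frac{2as|s|}{\Lambda}+\frac{2|s|^3}{3\Lambda}. \tag{3.1}
$$

*Step 1: linear estimates.* Assume (C1) and put $\gamma=A^2/\Lambda$. Then $\gamma/b\asymp\lambda^3$ and $A/\Lambda=\lambda\nu^2$. Let $f_*=f_{a,s}$ with
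$$
a=A+\frac1\Lambda\Big(\frac{A^2}{12}-\frac{b^2}2-\frac{b^3}{6A}\Big)-\lambda\gamma,\qquad
s=b-\frac1\Lambda\Big(\frac{A^2}8-\frac{b^2}2\Big)-\lambda\gamma .
$$
Both $a-A$ and $s-b$ are $O(\gamma)$, so $s>0$ for large $n$. By (3.1) and (2.3),
$$
f_*(0)-\bar f_*=b-\lambda\gamma(1+O(\nu^2)),\qquad \|f_*\|_n^2=2A^2-4A\lambda\gamma(1+O(\nu^2)).
$$
Hence $\pm f_*\in\mathcal F$ and $\|f_*\|_n^2\le2A^2$ for large $n$. Moreover,
$$
f_*(0)=A+b-\frac1\Lambda\Big(\frac{A^2}{24}+\frac{b^3}{6A}\Big)-2\lambda\gamma .
$$
We have $\rho'(b)=2\phi(b)/A$ and $\rho'(b)(A+b)=\rho(b)$. Lemma 6.1 with $x=b$ therefore shows that every linear estimate $\tilde\theta$ satisfies
$$
\mathbf E_{f_*}|\tilde\theta-f_*(0)|\ge\rho'(b)f_*(0)=\rho(b)-\frac{\Gamma(b)}\Lambda-O(\lambda^2\nu^2). \tag{3.2}
$$

*Step 2: the prior.* Let $w$ equal $1$ for $|u|\le1+\nu^2$, vanish for $|u|\ge1+2\nu^2$, and be linear in between. Let $\omega=\pm1$ with equal probabilities. Let $t$ be independent of $\omega$, with $\nu t$ having density
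$$
\mu(x)=\mathrm{const}\cdot(1-x^2)_+^4 .
$$
Our prior is the law of
$$
f=\omega f_*+tw .
$$
The function $tw$ is $\Lambda$-Lipschitz, because $|t|\nu^{-2}\le\Lambda$. It is constant on $[-1,1]$ and on the support of $f_*$, because $a/(2\Lambda)\le\nu^2$ for large $n$. Therefore $f\in\mathcal F$.

*Step 3: reduction to two dimensions.* From the definitions,
$$
\|w\|_n^2=2+O(\nu^2),\quad \langle f_*,w\rangle_n=2A(1+O(\nu^2)),\quad \|f_*-Aw\|_n^2=O(\lambda^2). \tag{3.3}
$$
Write $f_*=a_1w+g$ with $\langle g,w\rangle_n=0$, and put
$$
\varsigma=\frac{\sqrt2}{\|w\|_n},\qquad d=\frac{\|g\|_n}{\sqrt2},\qquad \tilde a=\frac{a_1}\varsigma,\qquad \tilde b=\frac{f_*(0)-a_1}{\varsigma},\qquad R=\frac1{\nu\varsigma}.
$$
The statistics
$$
X=\frac{\langle w,Y\rangle_n}{\sqrt2\|w\|_n}=\frac t\varsigma+\omega\tilde a+Z_1,\qquad
V=\frac{\langle g,Y\rangle_n}{\sqrt2\|g\|_n}=\omega d+Z_2
$$
are sufficient for $(\omega,t)$. The variables $\omega,t,Z_1,Z_2$ are independent, and $f(0)=\varsigma(X-Z_1+\omega\tilde b)$. By the Rao–Blackwell theorem it is enough to consider estimates depending on $(X,V)$.

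Put $\kappa=d\rho'(\tilde b)/\rho''(\tilde b)$. The linear estimate $\varsigma(X+\kappa V)$ has error $\varsigma\Delta$, where
$$
\Delta=Z_1-\omega\tilde b+\kappa V .
$$
The conditional law of $|\Delta|$ given $(\omega,t)$ does not depend on $(\omega,t)$. So $\varsigma\mathbf E|\Delta|$ is the risk of this linear estimate at $f_*$, and (3.2) applies to it. Any other estimate has error $\varsigma(\Delta-\psi(X,V))$ for some function $\psi$.

By (3.3), $\varsigma=1+O(\nu^2)$, $d=O(\lambda)$, $\tilde a=A(1+O(\nu^2))$ and
$$
\tilde b=b+O(A\nu^2)=b(1+O(\lambda^2)).
$$
Hence $\tilde a/R=O(\lambda)$. Since $\rho''(b)=A\rho'(b)$, we also have $\rho''(\tilde b)-\tilde a\rho'(\tilde b)=O(\lambda^2)$. Lemma 6.2 now gives, uniformly in $\psi$,
$$
\mathbf E|\Delta-\psi(X,V)|\ge\mathbf E|\Delta|-O(b^2\lambda^4+\nu^4+\lambda^4\nu^2)=\mathbf E|\Delta|-O(\lambda^2\nu^2).
$$
As $\lambda^2\nu^2=\lambda A/\Lambda\asymp\lambda\Gamma(b)/\Lambda$, this and (3.2) prove (i).

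For (ii) use the prior $f=tw$, which lies in $\mathcal F$ for every $b\ge0$. Now $X=t/\varsigma+Z_1$ is sufficient. Lemma 6.2 with $a=b=d=0$ bounds the Bayes risk below by $\varsigma(\rho(0)-CR^{-2})=\rho(0)-O(\nu^2)$. $\square$

**Theorem 3.2.** *Under (C2), every sequence of affine estimates satisfies*
$$
\mathcal E_n(\tilde\theta_n)\ge\rho(0)+\phi(0)\nu^2(H(\tau)+o(1)).
$$

**Proof.** Take $a=q/\nu$. By (3.1) there is $s=\nu(\tau-q^2/8+o(1))$ for which $f=f_{a,s}$ satisfies $f(0)-\bar f=b$. Then $\pm f\in\mathcal F$, and
$$
f(0)=a\Big(1+\nu^2\Big(\frac\tau q-\frac q8\Big)+o(\nu^2)\Big),\qquad
\frac{\|f\|_n}{\sqrt2}=a\Big(1-\frac{q\nu^2}{12}+o(\nu^2)\Big).
$$
Choose $x$ with $A(x)=\|f\|_n/\sqrt2$, so that $x\sim\nu/q$. By Lemma 6.1 the risk is at least
$$
\rho'(x)f(0)=2\phi(x)\frac{f(0)}{A(x)}=\rho(0)+\phi(0)\nu^2\Big(-\frac1{q^2}+\frac{2\tau}q-\frac q{12}+o(1)\Big).
$$
Substituting $\tau=1/q-q^2/24$ turns the bracket into $H(\tau)+o(1)$. $\square$

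## 4 Upper bound

Under (C1) let $P$ be the symmetric triangular density on $[-b/\Lambda,b/\Lambda]$, and define
$$
K_*=(1-c_*)Q_r+c_*P,\qquad r=\frac A{2\Lambda},\qquad c_*=\frac{b^2}{2A\Lambda}. \tag{4.1}
$$
The spike $c_*P$ has height $b/(2A)$. For fixed $\delta$ it becomes narrower as $n$ grows, but not lower.

**Theorem 4.1.** *Under (C1), for all large $n$,*
$$
\mathcal E_n(\hat\theta_{K_*})\le\rho(b)-\Gamma(b)\Lambda^{-1}(1-C\lambda^3).
$$

**Proof.** For $f\in\mathcal F$ and any $0<r<1$, the edge at $u=1$ contributes
$$
\int_0^r\frac{r-v}{4r}\,(f(1+v)-f(1-v))\,dv
$$
to $\int(Q_r-Q_0)f$. This is at most $\Lambda r^2/12$ in modulus, and the other edge is treated in the same way. Together with two elementary integrals, this gives
$$
\Big|\int Q_rf-\bar f\Big|\le\frac{\Lambda r^2}6,\qquad 2\int Q_r^2=1-\frac r3,\qquad 2\int(Q_r-Q_0)^2=\frac r6 . \tag{4.2}
$$
For the triangle we have $|\int Pf-f(0)|\le b/3$, $\int P^2=2\Lambda/(3b)$ and, for large $n$, $\int PQ_r=1/2$.

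So the bias of $\hat\theta_{K_*}$ is at most
$$
B=b+\frac{\Lambda r^2}6-\frac{2c_*b}3+O(\Lambda^{-3})=b+\frac1\Lambda\Big(\frac{A^2}{24}-\frac{b^3}{3A}\Big)+O(\Lambda^{-3})
$$
in modulus. Its variance is
$$
v=1-c_*^2-(1-c_*)^2\frac r3+\frac{4\Lambda c_*^2}{3b}+O(\Lambda^{-3})=1-\frac1\Lambda\Big(\frac A6-\frac{b^3}{3A^2}\Big)+O\Big(\frac{A^2}{\Lambda^2}\Big).
$$
The risk is at most $\mathbf E|B+\sqrt vZ|$. This is a smooth function of $(B,v)$, with partial derivatives $2\phi(b)/A$ and $\phi(b)$ at $(b,1)$. Its Taylor expansion there is $\rho(b)-\Gamma(b)/\Lambda+O(A^4/\Lambda^2)$. Finally, $A^4/\Lambda^2=\lambda^3A/\Lambda$. $\square$

Under (C2) we add a nonlinear function of the difference of two kernel estimates, in the spirit of Sacks and Strawderman (1982). Put $r=q\nu^2/2$, $m_0=q^2/24$ and $G(x)=-\sin(\pi x/m_0)$. For $\vartheta\ge0$ let
$$
\theta_\vartheta^*=\hat\theta_{Q_r}+\vartheta\nu\,G\big((\hat\theta_{Q_r}-\hat\theta_{Q_0})/\nu\big).
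$$

**Theorem 4.2.** *Assume (C2). The linear estimate $\theta_0^*$ attains the bound of Theorem 3.2. There are $\vartheta>0$ and $H_1<H(\tau)$, depending only on $\tau$, such that*
$$
\mathcal E_n(\theta_\vartheta^*)\le\rho(0)+\phi(0)\nu^2(H_1+o(1)).
$$

**Proof.** All remainders below are uniform in $f\in\mathcal F$. Let $\nu e$ be the bias of $\hat\theta_{Q_0}$. Write $(\hat\theta_{Q_r}-\hat\theta_{Q_0})/\nu=m+W$, where $W$ is centred Gaussian. By (4.2),
$$
|e|\le\tau+o(1),\qquad |m|\le m_0+o(1),\qquad \mathbf EW^2=q/12+o(1).
$$
Also by (4.2), $\hat\theta_{Q_r}$ has variance $1-r/3+o(\nu^2)$, and its covariance with $\nu W$ is $-r/12+o(\nu^2)$. Regressing it on $W$ gives
$$
\theta_\vartheta^*-f(0)=\zeta+\nu U,\qquad U=e+m-(\tfrac12+o(1))W+\vartheta G(m+W).
$$
Here $\zeta$ is centred Gaussian, independent of $W$, with variance $1-\nu^2(q/6+q/48+o(1))$.

Since $\mathbf EU^4$ is bounded, Taylor's formula gives
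$$
\mathbf E|\zeta+\nu U|=\rho(0)+\phi(0)(\mathbf E\zeta^2-1+\nu^2\mathbf EU^2)+o(\nu^2).
$$
After Gaussian integration by parts this becomes $\rho(0)+\phi(0)\nu^2(\Psi_\vartheta(e,m)+o(1))$, where
$$
\Psi_\vartheta(e,m)=(e+m)^2-\frac q6+\vartheta\Big(2(e+m)\mathbf EG-\frac q{12}\mathbf EG'\Big)+\vartheta^2\mathbf EG^2
$$
and $G,G'$ are evaluated at $m+\sqrt{q/12}\,Z$.

On the rectangle $|e|\le\tau$, $|m|\le m_0$, the maximum of $\Psi_0$ is $H(\tau)$. This proves the first claim. The maximum is attained only at $\pm(\tau,m_0)$. At these two points
$$
\mathbf EG=0,\qquad \mathbf EG'=\frac\pi{m_0}\exp\Big(-\frac{\pi^2q}{24m_0^2}\Big)>0 .
$$
So the coefficient of $\vartheta$ is negative and bounded away from zero near them. Elsewhere on the rectangle $\Psi_0$ is bounded away from $H(\tau)$. Hence $H_1=\max\Psi_\vartheta<H(\tau)$ for small $\vartheta>0$. $\square$

**Corollary 4.3.** *In the Gaussian model (2.1) the following statements hold.*

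*(i) Under (C1), and in particular for fixed $\delta\in(0,1]$,*
$$
\mathcal R_{\delta,n}=\mathbf E\Big|\eta+\frac\delta2\Big|-\frac{\sigma^2\Gamma(b)}{2L}\,n^{-\alpha/(2\beta+1)}(1+O(\lambda)).
$$

*(ii) Uniformly in $\delta\in[0,1]$, for large $n$,*
$$
\mathbf E\Big|\eta+\frac\delta2\Big|-\mathcal R_{\delta,n}\asymp\min\big\{\delta^{-1}n^{-\alpha/(2\beta+1)},\ n^{-2\alpha/(6\beta+3)}\big\}.
$$

*(iii) A second order efficient sequence of affine estimates exists if and only if (C1) holds. The indicator kernel estimate is not second order efficient for any sequence $\delta_n\in[0,1]$.*

**Proof.** Part (i) follows from (2.2) and Theorems 3.1(i) and 4.1.

Under (C2) we have $\rho(b)=\rho(0)+\phi(0)\nu^2(\tau^2+o(1))$. Theorems 3.1(ii) and 4.2, with (2.4), then give $\rho(b)-\mathcal E_n\asymp\nu^2$. All our proofs apply along subsequences, and every sequence of pairs $(n,\delta)$ with $n\to\infty$ has a subsequence satisfying (C1) or (C2). This proves (ii).

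Under (C1) the estimate $\hat\theta_{K_*}$ is second order efficient. If (C1) fails, then (C2) holds along a subsequence. There Theorems 3.2 and 4.2 show that affine estimates lose at least $\phi(0)\nu^2(H(\tau)-H_1+o(1))$. The last claim follows from (ii) and $\mathcal E_n(\hat\theta_{Q_0})=\rho(b)+O(\Lambda^{-3})$. $\square$

**Remark 4.1.** For a general centre, our estimates are applied to $y_k-S_0(x_k)$, and $S_0(z_0)$ is added back. For the kernel (4.1) this centring can be omitted if
$$
S_0(z_0+u)=S_0(z_0)+S_0'(z_0)u+o(|u|^{\beta+\alpha}).
$$
Indeed, the kernel is even, so the extra normalized bias is $o(h^\alpha)$. The condition holds for affine centres, and for all $C^2$ centres when $\alpha<1/2$.

## 5 Case of unknown noise distribution

Now let the $\xi_k$ be i.i.d. with an unknown density $p$ from the class $\mathcal P_{\epsilon,M}$ of [8]. That is, $\mathbf E\xi_1=0$, $\mathbf E\xi_1^2=\sigma^2$ and $\mathbf E|\xi_1|^{2+\epsilon}\le M$. Let $\mathcal R^*_{\delta,n}(\tilde S)$ be the supremum of the local risk over $p\in\mathcal P_{\epsilon,M}$.

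For small $\epsilon$, the usual bound on the normal approximation of a kernel estimate is larger than the second term. We therefore remove the large residuals in the window and restore their mean from the rest of the sample.

Let $w_k=K_*(u_k)/\sum_jK_*(u_j)$. Let $J_0$ and $J_1$ be the sets of even and odd $k$ with $|u_k|>2$. For $k\notin J_0$, let $\bar y_k$ be the mean of the $y_j$ with $j\in J_0$ and $|u_j-u_k|\le3$. With $T(x)=\operatorname{sign}(x)(|x|-1/h)_+$ put
$$
\check S_n=\sum_{|u_k|\le2}w_k\big(y_k-T(y_k-\bar y_k)\big)+\frac1{|J_1|}\sum_{k\in J_1}T(y_k-\bar y_k). \tag{5.1}
$$

**Theorem 5.1.** *Let $\epsilon>0$, let $\mathcal P_{\epsilon,M}$ contain the $\mathcal N(0,\sigma^2)$ density, and assume (C1). Then both $\inf_{\tilde S}\mathcal R^*_{\delta,n}(\tilde S)$ and $\mathcal R^*_{\delta,n}(\check S_n)$ have the expansion (1.1).*

**Proof.** The lower bound follows from Theorem 3.1. Since $\Gamma(b)$ is bounded away from zero, it remains to show that $\mathcal R^*_{\delta,n}(\check S_n)$ exceeds the Gaussian local risk of $\sum w_ky_k$ by at most $o(h^\alpha)$. We may assume $\epsilon\le1$, after enlarging $M$ if needed. The bounds below are uniform in $S$ and $p$.

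For large $n$, each $\bar y_k$ averages at least $N/2$ observations. Hence $s_k=S(x_k)-\bar y_k$ satisfies $\mathbf Es_k^2\le9L^2h^2+2\sigma^2/N=O(h^2)$. It is also independent of $\xi_k$. Therefore
$$
\mathbf E|T(\xi_k+s_k)-T(\xi_k)|\le\mathbf E|s_k|\,\mathbf P\Big(|\xi_k|>\frac1{2h}\Big)+\mathbf E|s_k|\mathbf 1_{\{|s_k|>1/(2h)\}}=O(h^3).
$$
Replacing $T(y_k-\bar y_k)$ by $T(\xi_k)$ in (5.1) thus changes the local risk by $O(\varphi_nh^3)=O(h^{2-\alpha})$.

Put $\tilde\xi_k=\xi_k-T(\xi_k)$. Since $\mathbf E\tilde\xi_1+\mathbf ET(\xi_1)=0$, the normalized error after this replacement is $B_S+U_1+U_2$. Here $B_S$ is the normalized bias of $\sum w_ky_k$, and
$$
U_1=\varphi_n\sum_kw_k(\tilde\xi_k-\mathbf E\tilde\xi_k),\qquad U_2=\frac{\varphi_n}{|J_1|}\sum_{k\in J_1}(T(\xi_k)-\mathbf ET(\xi_k))
$$
are independent. The variance of $\tilde\xi_1$ is at most $\sigma^2$ and tends to $\sigma^2$. Moreover, $\mathbf E|\tilde\xi_1|^3\le Mh^{\epsilon-1}$ and $\sum(\varphi_nw_k)^3=O(h^\beta)$.

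We use the mean central limit theorem [4, Ch. 3]. If $X_k$ are independent and centred, with total variance $v$, and $F$ is 1-Lipschitz, then
$$
\Big|\mathbf EF\Big(\sum X_k\Big)-\mathbf EF(\sqrt vZ)\Big|\le\frac Cv\sum\mathbf E|X_k|^3
$$
with an absolute constant $C$. So $U_1$ may be replaced by a Gaussian variable with the same variance, at a cost $O(h^{\alpha+\epsilon})$. Raising this variance to $\sigma^2\varphi_n^2\sum w_k^2$ can only increase the risk.

Finally, $\mathbf EU_2=0$ and $\mathbf EU_2^2=O(N/n)=O(h)$. Since $\rho''$ is bounded, deleting $U_2$ costs $O(h)$. The total cost is $O(h^{2-\alpha}+h^{\alpha+\epsilon}+h)=o(h^\alpha)$. $\square$

## 6 Appendix

The first lemma is a form of the hardest one-dimensional subfamily bound (cf. [6], [11]).

**Lemma 6.1.** *Let $x>0$ and $\|f\|_n^2\le2A(x)^2$. Every linear estimate has risk at least $\rho'(x)f(0)$ at $f$. Every affine estimate has at least this risk at $f$ or at $-f$.*

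**Proof.** For $\tilde\theta=\langle K,Y\rangle_n$, the variable $f(0)-\tilde\theta$ is distributed as $B+sZ$ with $s=\sqrt2\|K\|_n$. By the Cauchy–Schwarz inequality, $B+sA(x)\ge f(0)$. Hence
$$
\mathbf E|B+sZ|\ge\mathbf E(B+sZ)\operatorname{sign}(x+Z)=B\rho'(x)+s\rho''(x)\ge\rho'(x)f(0).
$$
For an affine estimate, the mean of the risks at $\pm f$ is at least the risk of its linear part at $f$, by symmetry and the triangle inequality. $\square$

In the second lemma $a,b,d,R$ are free parameters.

**Lemma 6.2.** *Let $a\ge0$, $0\le b\le b_1$, $0\le d\le1$ and $R\ge1$. Let $t,\omega,Z_1,Z_2$ be independent, where $t/R$ has density $\mu$ and $\omega=\pm1$ with equal probabilities. Put*
$$
X=t+\omega a+Z_1,\quad V=\omega d+Z_2,\quad \kappa=\frac{d\rho'(b)}{\rho''(b)},\quad \Delta=Z_1-\omega b+\kappa V .
$$
*Then for every measurable $\psi$,*
$$
\mathbf E|\Delta-\psi(X,V)|\ge\mathbf E|\Delta|-C\Theta^2,\qquad
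\Theta=b\Big(d^2+\frac{a^2}{R^2}\Big)+\frac1{R^2}+\frac{|\rho''(b)-a\rho'(b)|}R,
$$
*where $C$ depends only on $b_1$.*

**Proof.** Write $\psi=\psi(X,V)$. We may assume $\mathbf E|\psi|<\infty$. Let $\mu_R$ be the density of $t$, and put
$$
e=-\omega b+\kappa V,\qquad \ell_1=-\frac{\mu_R'(t)}{\mu_R(t)},\qquad \ell_2=\frac{\mu_R''(t)}{\mu_R(t)}.
$$
The form of $\mu$ gives $\mathbf E\ell_1^4+\mathbf E\ell_2^2\le CR^{-4}$. Also $\kappa\le Cbd$.

*Step 1: integrating out $Z_1$.* We use Stein's operator [4]. For a bounded function $G$ put $[G]=\int G\phi$ and
$$
\mathcal TG(z)=\frac1{\phi(z)}\int_z^\infty(G-[G])\phi=-\frac1{\phi(z)}\int_{-\infty}^z(G-[G])\phi .
$$
If $|G(z)-[G]|\le k(1+|z|)$, then $|\mathcal TG|\le3k$; use the first integral for $z\ge0$ and the second for $z<0$. For Lipschitz $G$ we have $[\mathcal TG]=[G']$. For a compactly supported function $\chi\in C^2$, two integrations by parts give
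$$
\int G\phi\chi=[G]\int\phi\chi+[G']\int\phi\chi'+\int(\mathcal T^2G)\phi\chi''. \tag{6.1}
$$

Given $(X,V,\omega)$, the density of $Z_1$ is proportional to $\phi\chi$, where $\chi(z)=\mu_R(X-\omega a-z)$. At $z=Z_1$ we have $\chi'/\chi=\ell_1$ and $\chi''/\chi=\ell_2$.

Apply (6.1) to $G(z)=|z+e|-|z+e-\psi|$. This function is 2-Lipschitz and bounded by $|\psi|$, so $|\mathcal T^2G|\le36(|\psi|\wedge1)$. With the random function $F=\rho+\ell_1\rho'$ we obtain
$$
\mathbf E|\Delta|-\mathbf E|\Delta-\psi|\le\mathbf E\big(F(e)-F(e-\psi)\big)+36\,\mathbf E(|\psi|\wedge1)|\ell_2|. \tag{6.2}
$$

*Step 2: a quadratic bound.* Let $k_0=b_1+2$, and let $\tilde\psi$ be the projection of $\psi$ onto $[-k_0,k_0]$. We claim that, for some $c_1>0$ depending only on $b_1$,
$$
F(e)-F(e-\psi)\le\tilde\psi F'(e)-c_1\tilde\psi^2+C(\kappa^4V^4+\ell_1^4). \tag{6.3}
$$

Suppose first that $|\kappa V|\le1$ and $|\ell_1|\le1/(4k_0)$. Then $|e|\le k_0-1$, and $F'(x)$ has the sign of $x$ for $|x|\ge1$. Hence $F(e-\psi)\ge F(e-\tilde\psi)$. On $|x|\le2k_0$ we have $F''(x)=2\phi(x)(1-\ell_1x)\ge\phi(2k_0)$. This gives (6.3) with $c_1=\phi(2k_0)/2$.

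In the remaining case the left side of (6.3) is at most $\rho(e)+2|\ell_1|$. The first two terms on the right sum to at least $-C(1+|\ell_1|)$. In this case $1+|\kappa V|+|\ell_1|\le C(\kappa^4V^4+\ell_1^4)$, so (6.3) holds again.

*Step 3: the linear term is almost orthogonal to the data.* Put $\Xi=a\ell_1+dZ_2-\omega$. Expanding at $-\omega b$ and using the definition of $\kappa$, we get
$$
F'(e)=\rho'(b)\,\Xi+\rho'(b)\omega d^2+(\rho''(b)-a\rho'(b))\ell_1+O(\kappa^2V^2+\ell_1^2). \tag{6.4}
$$

Let $\Pi(x,v)=(\mu_R(x)\phi(v))^{1/2}$, $\Pi_\pm(x,v)=\Pi(x\mp a,v\mp d)$ and $\partial=a\partial_x+d\partial_v$. The pair $(t+\omega a,V)$ has density $(\Pi_+^2+\Pi_-^2)/2$. Also $a\ell_1+dZ_2=-2(\partial\Pi/\Pi)(t,Z_2)$. By Bayes' formula,
$$
\mathbf E(\Xi\mid t+\omega a,V)=-\frac{\Pi_+I_++\Pi_-I_-}{\Pi_+^2+\Pi_-^2},\qquad I_\pm=\Pi_+-\Pi_-+2\partial\Pi_\pm .
$$
The function $\Pi$ has two weak derivatives in $L_2(\mathbf R^2)$. Taylor's formula in that space gives
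$$
\|I_\pm\|_2\le2\|\partial^2\Pi\|_2\le C(d^2+a^2/R^2).
$$
The pair $(X,V)$ is obtained from $(t+\omega a,V)$ by adding the independent noise $Z_1$. The inequalities of Jensen and Cauchy–Schwarz therefore yield
$$
\mathbf E\big(\mathbf E(\Xi\mid X,V)\big)^2\le\tfrac12\big(\|I_+\|_2^2+\|I_-\|_2^2\big)\le C(d^2+a^2/R^2)^2 .
$$
Since $\rho'(b)\le b$, it follows from (6.4) that $\mathbf E\big(\mathbf E(F'(e)\mid X,V)\big)^2\le C\Theta^2$.

Now $\tilde\psi$ is a function of $(X,V)$, and $|\psi|\wedge1\le|\tilde\psi|$. With $s^2=\mathbf E\tilde\psi^2$, inequalities (6.2) and (6.3) give
$$
\mathbf E|\Delta|-\mathbf E|\Delta-\psi|\le C\Theta s-c_1s^2+C\Theta^2 .
$$
Maximizing over $s$ completes the proof. $\square$
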